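# THE ACTUAL COVERAGE LEVEL OF BAND-BASED CONFIDENCE INTERVALS FOR THE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romano and Wolf (2001) obtain a conservative confidence interval from the range of the variance over a Kolmogorov-Smirnov band. We ask how often this interval actually misses. Let the band have half-width $c/\sqrt n$ and put $\beta=\Phi(-2c)$. For i.i.d. observations in $[0,1]$, we find the exact limit, as $n\to\infty$, of the largest error probability over all distributions. It involves a Brownian bridge at only two points and lies in $(2\beta,\,3\beta-2\beta^2]$, although no fixed distribution has limiting error above $2\beta$. The formula extends to a class of curved bands, some of which contain the true distribution with arbitrarily small limiting probability. For the lower confidence bound alone, over all distributions with finite variance, the largest error probability tends to $\Phi(-2\sqrt2\,c)$. For every $n$ and every half-width $\epsilon$, it is at most $\exp\{-4n\epsilon^2/(1+8\epsilon/3)\}$; for small $\epsilon$, this nearly doubles the Dvoretzky-Kiefer-Wolfowitz exponent.

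**Key Words:** Brownian bridge; confidence band; least favorable distribution; Pinsker's inequality.

## 1 Introduction

Let $X_1,\ldots,X_n$ be an i.i.d. sample from a c.d.f. $F$ with mean $\mu(F)$ and variance $\sigma^2(F)$. Write $\mathbf F_0$ for the distributions on $[0,1]$ and $\mathbf F_1$ for the distributions on the line with finite variance. Extending a construction of Anderson (1967) for the mean, Romano and Wolf (2001) report the range
$$I_n=[\hat\sigma^2_{n,Min},\hat\sigma^2_{n,Max}]$$
of $\sigma^2(G)$ as $G$ runs through a Kolmogorov-Smirnov (KS) band. Both endpoints are informative over $\mathbf F_0$, and only the lower one is over $\mathbf F_1$.

If the band contains $F$, then $I_n$ contains $\sigma^2(F)$. The interval therefore inherits the level of the band, and to our knowledge no better guarantee has been given. Yet all 36 coverage probabilities estimated for it in their simulations equal 1.00. Is this due to the distributions that were tried, or is the true level far above the nominal one? How thin could the band be made?

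We answer these questions by finding the limits of the suprema over $F$ of
$$e_n^{L}(F)=Prob_F\{\hat\sigma^2_{n,Min}>\sigma^2(F)\},\qquad e_n^{U}(F)=Prob_F\{\hat\sigma^2_{n,Max}<\sigma^2(F)\},$$
and of their sum $e_n(F)$. Let the half-width be $c/\sqrt n$, let $\Phi$ be the standard normal c.d.f., and let $B$ be a Brownian bridge. We show that
$$\sup_{F\in\mathbf F_0}e_n(F)\to\sup_{0<u<1/2}Prob\{|B(\tfrac12)|>c\ \text{ or }\ B(u)<-c\},\qquad \sup_{F\in\mathbf F_1}e_n^L(F)\to\Phi(-2\sqrt2\,c).\tag{1}$$
The KS statistic $\sup_u|B(u)|$ appears in neither limit. The second limit is attained at a two-point law. The first is attained at no fixed law; it is approached by three-point laws in which two atoms merge. At nominal level 95%, the limiting levels exceed 99% and 99.99%, respectively. For the lower bound we also prove an inequality valid at every sample size. It rests on a version of Pinsker's inequality for the variance.

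The closest earlier results concern the mean. Bickel (1992) and Pap and van Zuijlen (1996) studied the Stringer bound, which integrates pointwise binomial limits, and showed it to be asymptotically conservative at a fixed distribution for the usual levels. Our use of Minkowski's inequality is in that spirit. For the variance, such a first-order argument breaks down at one distribution, and the neighborhood of that distribution determines the level. We locate it by following drifting sequences, as in Andrews and Guggenberger (2009). Kaido, Molinari and Stoye (2019) recalibrate conservative projections in finite-dimensional models. Our finite sample bound uses the recent proof by Vlassis and Thomas (2026) of a conjecture of Gaffke (2005). Variance intervals that do not come from a band, such as those of Maurer and Pontil (2009) and Martinez-Taboada and Ramdas (2025), do not address the level of $I_n$.

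Section 2 introduces a class of bands and bounds the error of the lower endpoint. Section 3 contains the exact results, Section 4 gives numerical consequences, and Section 5 concludes.

## 2 General Bands

Let $w:[0,1]\to(0,\infty)$ be Lipschitz, put $c=w(1/2)$, and assume
$$w(u)=w(1-u),\qquad w(u)\ge 2c\sqrt{u(1-u)}.\tag{2}$$
With $\hat F_n$ the empirical c.d.f., the band consists of those $G$ in the class under consideration that lie between
$$\hat F_{n,L}=\max\{\hat F_n-n^{-1/2}w(\hat F_n),0\}\quad\text{and}\quad\hat F_{n,U}=\min\{\hat F_n+n^{-1/2}w(\hat F_n),1\}.$$
We take $n$ large enough for these limits to be nondecreasing. The KS band is the case $w\equiv c$. Condition (2) says that the limiting one-sided error of the band at a single point is largest at the median, where it equals
$$\beta=\Phi(-2c).$$

Represent the sample by uniform variables, so that $\sqrt n(\hat F_n-F)=B_n\circ F$, where $B_n$ is the uniform empirical process. Since $B_n$ converges weakly to $B$, it is bounded in probability, and its oscillation over intervals of vanishing length tends to zero in probability. These statements do not involve $F$.

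Fix $F$ and write $\mu=\mu(F)$. For any c.d.f. $G$, let $T_G(x)=G(x)$ for $x<\mu$ and $T_G(x)=1-G(x)$ for $x\ge\mu$. Integration by parts gives the following.

**Fact 2.1** *If $F,G\in\mathbf F_1$, then $E_G(X-\mu)^2=\int2|x-\mu|\,T_G(x)\,dx$ and*
$$\sigma^2(G)-\sigma^2(F)=\int2(\mu-x)(G-F)\,dx-\Big(\int(G-F)\,dx\Big)^2.\tag{3}$$

We use the two families of c.d.f.s on which the algorithms of Romano and Wolf are based. The *jump* c.d.f. at $t$ equals $\hat F_{n,L}$ to the left of $t$ and $\hat F_{n,U}$ from $t$ on. For data in $[0,1]$, the *cross* c.d.f. at level $p$ is the element of $\mathbf F_0$ that equals $\max\{\hat F_{n,L},\min\{p,\hat F_{n,U}\}\}$ on $[0,1)$. Both belong to the band.

For $a,b\ge0$, define the truncated square
$$\psi_{a,b}(y)=\min\{y^2,a^2\}\ \ (y<0),\qquad\psi_{a,b}(y)=\min\{y^2,b^2\}\ \ (y\ge0).$$
Throughout, $m=n^{-1/4}$. Up to its endpoints, the set $K=\{x:T_F(x)>m\}$ is an interval $(\mu-a,\mu+b)$. With this $a$ and $b$, put
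$$\tau^2=Var_F\,\psi_{a,b}(X-\mu),\qquad W=\int_K2|x-\mu|\,w(T_F)\,dx,\qquad\Delta=\int_{K^c}2|x-\mu|\,T_F\,dx.$$
Thus $\Delta=\sigma^2(F)-E_F\psi_{a,b}(X-\mu)$. Let $w_0=\min w$.

**Proposition 2.1** *Uniformly in $F\in\mathbf F_1$,*
$$e_n^L(F)\le\Phi\Big(-\frac{W+w_0\Delta/(2m)}{\tau}\Big)+o(1)\le\beta+o(1),\tag{4}$$
*where the $\Phi$ term is read as zero if $\tau=0$.*

**Proof:** Let $J$ be the jump c.d.f. at $\mu$. Write $T=T_F$ and $\hat T=T_{\hat F_n}$, so that $T_J=(\hat T-n^{-1/2}w(\hat T))_+$. With probability tending to one, uniformly in $F$, two statements hold.

First, on $K$ the positive part is inactive and $w(\hat T)\ge w(T)-m$.

Second, off $K$ the value $F(x)$ is within $m$ of 0 or 1, so $|B_n(F(x))|\le w_0/2$. Because $T\le m$ there,
$$T_J\le\Big(T-\frac{w_0}{2\sqrt n}\Big)_+\le T\Big(1-\frac{w_0}{2m\sqrt n}\Big).$$

On this event, Fact 2.1 yields
$$\sqrt n\,\{\hat\sigma^2_{n,Min}-\sigma^2(F)\}\le S_n-W+m(a^2+b^2)-w_0\Delta/(2m),$$
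where $S_n$ is $n^{-1/2}$ times the centered sum of the $\psi_{a,b}(X_i-\mu)$.

If $a=b=0$, the right side is nonpositive. Otherwise, rescale so that $a^2+b^2=1$. Then $W\ge w_0$ and the summands lie in $[0,1]$. For such summands, $Prob\{S_n>t\}-\Phi(-t/\tau)\to0$ uniformly in their law and in $t\ge w_0/2$. This follows from the Berry-Esseen theorem if $\tau\ge m$, and from Chebyshev's inequality if $\tau<m$. The term $m(a^2+b^2)$ changes the threshold by a factor $1+O(m)$, and the first inequality follows.

Finally, $\psi_{a,b}(X-\mu)$ is the integral over $K$, with weight $2|x-\mu|$, of indicators with means $T(x)$. Minkowski's inequality and (2) give
$$\tau\le\int_K2|x-\mu|\sqrt{T(1-T)}\,dx\le W/(2c).\qquad\blacksquare$$

## 3 Exact Levels for the Variance

### 3.1 Distributions with Compact Support

For $0<u<1/2$, define
$$\pi(u)=Prob\{|B(\tfrac12)|\le c,\ B(u)<-w(u)\},\qquad\gamma(w)=2\beta+\sup_{0<u<1/2}\pi(u).$$

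**Theorem 3.1** *Let $w$ be positive and Lipschitz and satisfy (2). Then*
$$\lim_n\sup_{F\in\mathbf F_0}e_n(F)=\lim_n\sup_{F\in\mathbf F_0}e_n^U(F)=\gamma(w),$$
*whereas*
$$\max_{F\in\mathbf F_0}\limsup_ne_n(F)=2\beta.$$

The proof requires three lemmas. Let $F_*$ be the law with mass $1/2$ at each of 0 and 1. The first lemma treats sequences that stay away from $F_*$.

**Lemma 3.1** *If $F_n\in\mathbf F_0$ converges weakly to $F\ne F_*$, then $\limsup e_n^U(F_n)\le\beta$.*

**Proof:** Let $\mu=\mu(F)$ and $\mu_n=\mu(F_n)$. Let $x_0$ be a point of the support of $F$ nearest to $\mu$, and put $r=|x_0-\mu|$. Then $(\mu-r,\mu+r)$ is contained in $[0,1]$, and $F$ is constant on it. Set
$$A=\{x\in[0,1]:|x-\mu|>r\},\qquad W_F=\int_A2|x-\mu|\,w(F(x))\,dx.$$
The set $A$ has length zero only if $F=F_*$, so $W_F>0$. Under $F$, the variable $(X-\mu)^2-r^2$ is an integral of indicators over $A$. As in Proposition 2.1, its standard deviation $\tau_F$ is at most $W_F/(2c)$.

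Choose $\eta>0$ such that $x_0\pm\eta$ are continuity points of $F$. Choose $p$ strictly between $F(x_0-\eta)$ and $F(x_0+\eta)$, and let $G$ be the cross c.d.f. at level $p$. With probability tending to one, $\sqrt n(G-\hat F_n)$ equals $w(\hat F_n)$ on $[0,x_0-\eta]$ and $-w(\hat F_n)$ on $[x_0+\eta,1)$. It is bounded in between. Hence
$$\sqrt n\int_0^12(\mu_n-x)(G-\hat F_n)\,dx=W_F+O(\eta)+o_P(1).\tag{5}$$
Here the contribution of $(\mu-r,\mu+r)$ cancels, because $F$ is constant there and $x_0$ is an endpoint.

Apply (3) to $G$ and $F_n$. The squared term is $O_P(1/n)$. By the central limit theorem, $\sqrt n\int2(\mu_n-x)(\hat F_n-F_n)\,dx$ converges in law to $N(0,\tau_F^2)$. Combining this with (5) and letting $\eta\to0$ bounds the limiting error by $\Phi(-W_F/\tau_F)\le\beta$. ■

At $F_*$, both $W_F$ and $\tau_F$ vanish. Near $F_*$, the squared term in (3) may be as large as the linear term, and both may be arbitrarily small. The next proof therefore compares them with each other.

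**Lemma 3.2** *If $F_n\in\mathbf F_0$ converges weakly to $F_*$, then $e_n^L(F_n)\to0$ and $\limsup e_n^U(F_n)\le\gamma(w)$.*

**Proof:** In Proposition 2.1 we have $a,b\to1/2$ and $\tau\to0$, while $W$ stays away from zero. This proves the first claim.

For the second, write $F=F_n$, $\mu=\mu(F_n)$ and $p=F(\mu)$, so that $p\to1/2$. Partition $[0,1)$ into
$$A_+=\{F\le p-m\},\qquad A_0=\{|F-p|<m\},\qquad A_-=\{F\ge p+m\}.$$
The set $A_+$ lies to the left of $\mu$, and $A_-$ lies to the right. Let $\mathcal E_n$ be the event that $\hat F_{n,L}\le F\le\hat F_{n,U}$ throughout $A_0$. Uniformly on $A_0$, we have $B_n(F(x))=B_n(1/2)+o_P(1)$ and $w(\hat F_n(x))=c+o_P(1)$. So $\mathcal E_n$ can fail only if $|B_n(1/2)|\ge c-o_P(1)$.

Let $G$ be the cross c.d.f. at level $p$. On $\mathcal E_n$, the value $G(x)$ lies between $F(x)$ and $p$ for $x\in A_0$. Therefore
$$\int_{A_0}2(\mu-x)(G-F)\,dx=\int_{A_0}2|x-\mu|\,|G-F|\,dx\equiv D\ge0.$$
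Since $m\sqrt n\to\infty$, with probability tending to one
$$\sqrt n(G-F)=B_n(F)\pm w(\hat F_n)\quad\text{on }A_\pm.$$

Let $\kappa$ be the mass of the measure $2|x-\mu|\,dx$ on $A_+\cup A_-$, and let $\nu_n$ be its normalization. If $\kappa=0$, take any probability measure on $\{F<p\}$ or, failing that, set $V_n=1$ below. Put
$$V_n=\int\{\pm B_n(F(x))+w(F(x))\}\,\nu_n(dx),$$
with the sign $-$ on $A_-$ and $+$ elsewhere. On $\mathcal E_n$, the linear term in (3) is $D+\kappa n^{-1/2}(V_n+o_P(1))$.

Now let $d=\sup|G-F|=O_P(n^{-1/2})$. Among functions $h$ with $0\le h\le d$ and given integral, $\int|x-\mu|h\,dx$ is smallest when $h=d$ on an interval centered at $\mu$ and $h=0$ elsewhere. This gives
$$\Big(\int|G-F|\,dx\Big)^2\le2d\int2|x-\mu|\,|G-F|\,dx\le2d(D+\kappa d).$$
Consequently, on $\mathcal E_n$ and outside an event of vanishing probability,
$$\sigma^2(G)-\sigma^2(F)\ge(1-2d)D+\kappa n^{-1/2}(V_n-o_P(1)).\tag{6}$$
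The $o_P(1)$ term does not depend on the size of $\kappa$. Thus an error requires $|B_n(1/2)|\ge c-o_P(1)$ or $V_n\le o_P(1)$. If $\kappa=0$ along a subsequence, only the first case can occur, and the limiting error along it is at most $2\beta$. Assume from now on that $\kappa>0$.

Map $x\in A_+$ to $(+,F(x))$ and $x\in A_-$ to $(-,1-F(x))$. Along a subsequence, the image of $\nu_n$ converges weakly to a law $\nu$ on $\{+,-\}\times[0,1/2]$. Write $B^+(u)=B(u)$, $B^-(u)=-B(1-u)$ and $Z=B(1/2)$. Then $(B_n(1/2),V_n)$ converges in law to $(Z,V)$, where
$$V=\int\{B^\pm(u)+w(u)\}\,d\nu.$$
The limiting error is therefore at most $2\beta+Prob\{|Z|<c,\ V\le0\}$.

It remains to show that a point mass is the worst $\nu$. Given $Z$, the variable $B^\pm(u)$ is normal with mean $\pm2uZ$ and standard deviation $s(u)=\sqrt{u(1-2u)}$. If $|Z|<c$, then $w(u)\pm2uZ>0$ by (2). Given such a $Z$, the variable $V$ is normal with positive mean $\int(w(u)\pm2uZ)\,d\nu$ and standard deviation at most $\bar s=\int s\,d\nu$.

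If $\bar s=0$, then $V>0$. Otherwise, use the convexity of $t\mapsto\Phi(-t)$ on $[0,\infty)$. Jensen's inequality for the probability measure $s\,d\nu/\bar s$ gives
$$Prob\{V\le0\mid Z\}\le\int\Phi\Big(-\frac{w(u)\pm2uZ}{s(u)}\Big)\frac{s(u)}{\bar s}\,d\nu.$$
Integrate over $|Z|<c$. As $Z$ is symmetric, the $\Phi$ term integrates to $\pi(u)$ for either sign. Hence $Prob\{|Z|<c,\ V\le0\}\le\sup\pi$. ■

**Lemma 3.3** *Fix $0<u<1/2$ and put $\delta=n^{-2}$. Let $F_n$ have masses $u$, $1/2-u$ and $1/2$ at $0$, $\delta$ and $1$. Then $\liminf e_n^U(F_n)\ge2\beta+\pi(u)$.*

**Proof:** With $t=(1+\delta)/2$, direct calculation gives
$$\sigma^2(F_n)=(1-t)^2+\delta u-\delta^2u^2=\tfrac14-O(n^{-2}).$$
Fix $\eta>0$. We exhibit two events on each of which an error occurs, up to sets of vanishing probability.

Suppose first that $|B_n(1/2)|>c+\eta$. On $[\delta,1)$ the band is constant and misses $1/2$ by at least $\eta/(2\sqrt n)$. Every $G$ in it thus has $|\mu(G)-1/2|\ge\eta/(3\sqrt n)$, and
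$$\sigma^2(G)\le\mu(G)(1-\mu(G))\le\tfrac14-\eta^2/(9n)<\sigma^2(F_n).$$

Suppose next that $B_n(u)<-w(u)-\eta$, so that $\hat F_{n,U}(0)<u-\delta$. The function $(x-t)^2$ is at most $(1-t)^2$ on $[\delta,1]$ and at most $(1-t)^2+\delta$ on $[0,\delta)$. Every $G$ in the band therefore satisfies
$$\sigma^2(G)\le E_G(X-t)^2\le(1-t)^2+\delta\hat F_{n,U}(0)<\sigma^2(F_n).$$

Take the union of the two events and let $\eta\to0$. ■

**Proof of Theorem 3.1:** Every sequence in $\mathbf F_0$ has a weakly convergent subsequence. If the limit is not $F_*$, Proposition 2.1 and Lemma 3.1 bound the limiting value of $e_n$ by $2\beta$. If the limit is $F_*$, Lemma 3.2 bounds it by $\gamma(w)$. Lemma 3.3 supplies the matching lower bound for $e_n^U$.

For fixed $F\neq F_*$, the bound $2\beta$ applies. At $F_*$ itself, $I_n$ contains $1/4$ exactly when the band contains $F_*$, so $e_n(F_*)\to2\beta$. ■

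To see how large $\gamma(w)$ can be, consider the curved bands
$$w_\theta(u)=2c\sqrt{\frac{u(1-u)+\theta}{1+4\theta}},\qquad\theta>0.$$
These are positive and Lipschitz and satisfy (2).

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $2\beta<\gamma(w)\le3\beta-2\beta^2$. Moreover, $\gamma(w_\theta)\to3\beta-2\beta^2$ as $\theta\to0$.*

**Proof:** Clearly $\pi(u)>0$. For a centered normal pair, the events $\{|Z_1|\le t_1\}$ and $\{|Z_2|\le t_2\}$ are nonnegatively correlated (Šidák, 1967). By symmetry and (2),
$$\pi(u)=\tfrac12Prob\{|B(\tfrac12)|\le c,\ |B(u)|>w(u)\}\le(1-2\beta)\beta.$$
For $w_\theta$, let first $\theta$ and then $u$ tend to zero. The correlation $\sqrt{u/(1-u)}$ of $B(u)$ and $B(1/2)$ vanishes, so the bound is approached. ■

For continuous $F$, the limiting probability that the band $w_\theta$ contains $F$ is $Prob\{|B|\le w_\theta\text{ on }[0,1]\}$. By the law of the iterated logarithm, this tends to zero with $\theta$. The interval nevertheless has limiting level at least $(1-\beta)(1-2\beta)$, uniformly over $\mathbf F_0$.

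### 3.2 Length of the Interval

The next result measures the gain from a thinner band.

**Proposition 3.1** *Let $w$ be as in Theorem 3.1, and let the support of $F$ be all of $[0,1]$. Then, in probability,*
$$\sqrt n\,(\hat\sigma^2_{n,Max}-\hat\sigma^2_{n,Min})\to4\int_0^1|x-\mu(F)|\,w(F(x))\,dx.$$

**Proof:** In the notation of Lemma 3.1, $r=0$ and the stated limit is $2W_F$. Applying (3) with $\hat F_n$ in place of $F$ gives $\sqrt n\,|\sigma^2(G)-\sigma^2(\hat F_n)|\le W_F+o_P(1)$ uniformly over the band. By (5), cross c.d.f.s come arbitrarily close to the value $+W_F$. Since $0<F<1$ on $(0,1)$, the jump c.d.f. at the sample mean attains $-W_F$ in the limit. ■

### 3.3 Distributions with Infinite Support

We now take the class $\mathbf F_1$ and the band $\{G:\sup|G-\hat F_n|\le\epsilon\}$. The inequality of Dvoretzky, Kiefer and Wolfowitz, with the constant of Massart (1990), gives $e_n^L(F)\le2\exp(-2n\epsilon^2)$. Define
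$$\Lambda(\epsilon)=\frac{4\epsilon^2}{1+8\epsilon/3}.$$

**Theorem 3.2**

*(i) For every $n\ge1$, $\epsilon>0$ and $F\in\mathbf F_1$, we have $e_n^L(F)\le\exp\{-n\Lambda(\epsilon)\}$.*

*(ii) If $\epsilon=c/\sqrt n$ with $c>0$ fixed, then $\sup_{F\in\mathbf F_1}e_n^L(F)\to\Phi(-2\sqrt2\,c)$. The limit is attained at the Bernoulli law with success probability $(3-\sqrt3)/6$.*

By (ii), the constant 4 in $\Lambda$ cannot be increased. Both parts depend on the following moment inequality.

**Lemma 3.4** *Let $Y$ have mean zero and finite variance, and let $a,b\ge0$ satisfy $a^2+b^2=1$. Then*
$$Var\,\psi_{a,b}(Y)\le\tfrac18+E\{Y^2-\psi_{a,b}(Y)\}.$$

**Proof:** By reflection, assume $a\le b$, and write $\psi=\psi_{a,b}$. It suffices to find $t$ such that, for all $y$,
$$(\psi(y)-\tfrac14)^2\le\tfrac18+ty+y^2-\psi(y).\tag{7}$$
For $u>0$, put
$$h(u)=\frac{\frac18-(u^2-\frac14)^2}{u}=\frac1{16u}+\frac u2-u^3,$$
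and set $h(0)=\infty$. The function $h$ is decreasing, since $1/(16u^2)+3u^2>1/2$. We have $h(a)>0$ because $a^2\le1/2$. For $a>0$,
$$h(a)+h(b)=\frac{(a+b)(1-4ab)^2}{16ab}\ge0.$$
So $t=\max\{0,-h(b)\}$ satisfies $-h(b)\le t\le h(a)$. By the monotonicity of $h$, (7) holds on $[-a,b]$. Since $t\ge0$, it also holds for $y>b$.

For $y=-u<-a$, inequality (7) reads
$$tu-u^2\le\tfrac1{16}-\tfrac12a^2-a^4.$$
If $t\le2a$, the left side decreases on $[a,\infty)$, and the case $u=a$ suffices. If $t>2a$, then
$$t=b(b^2-\tfrac12)-\frac1{16b}\le\tfrac7{16}-a^2,$$
which forces $a<1/5$. The left side is at most $t^2/4\le(\frac7{16}-a^2)^2/4$. It is then enough that $\frac9{32}a^2+\frac54a^4\le\frac{15}{1024}$, and this holds for $a\le1/5$. ■

Let $KL(H,G)=\int\log(dH/dG)\,dH$. By Pinsker's inequality, $G$ lies within KS distance $\epsilon$ of $H$ whenever $KL(H,G)\le2\epsilon^2$. If we only ask for a distribution in the band whose variance is no larger than that of $G$, a greater divergence is allowed.

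**Proposition 3.2** *Let $H,G\in\mathbf F_1$ and $\epsilon>0$, and suppose $KL(H,G)\le\Lambda(\epsilon)$. Then some c.d.f. $J$ satisfies $\sup|J-H|\le\epsilon$ and $\sigma^2(J)\le\sigma^2(G)$.*

**Proof:** If $\epsilon\ge3/8$, then $\Lambda(\epsilon)\le2\epsilon^2$, and we may take $J=G$.

Let $\epsilon<3/8$, and translate so that $\mu(G)=0$. Put $J=(H-\epsilon)_+$ on $(-\infty,0)$ and $J=\min\{H+\epsilon,1\}$ on $[0,\infty)$. Let $a,b\ge0$ be the smallest numbers for which $H$ gives mass at most $\epsilon$ to $(-\infty,-a)$ and to $(b,\infty)$. With $\psi=\psi_{a,b}$, integration by parts gives
$$E_JX^2=E_H\psi-\epsilon(a^2+b^2).$$
If $a=b=0$, we are done. Otherwise, rescale so that $a^2+b^2=1$, and put $\Delta=E_G(X^2-\psi)$.

Suppose that $E_JX^2>E_GX^2$. Then $E_H\psi-E_G\psi>d$, where $d=\epsilon+\Delta$. We have $0\le\psi\le1$, and $Var_G\psi\le v\equiv1/8+\Delta$ by Lemma 3.4. For $0<\lambda<3$, the variational inequality for $KL$ and Bernstein's bound give
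$$KL(H,G)\ge\lambda E_H\psi-\log E_Ge^{\lambda\psi}>\lambda d-\frac{\lambda^2v}{2(1-\lambda/3)}.$$
Taking $\lambda=d/(v+d/3)$ yields
$$KL(H,G)>\frac{(\epsilon+\Delta)^2}{\frac14+\frac23\epsilon+\frac83\Delta}\ge\frac{\epsilon^2}{\frac14+\frac23\epsilon}=\Lambda(\epsilon).$$
The second inequality uses $(1+\Delta/\epsilon)^2\ge1+2\Delta/\epsilon$ and $\epsilon\le3/8$. This contradicts the hypothesis, so $\sigma^2(J)\le E_JX^2\le\sigma^2(G)$. ■

We also need the following known result. It combines the theorem of Vlassis and Thomas (2026) with an inequality of Gaffke (2005); see Theorem 2.1 and display (6) of Ming et al. (2026).

**Fact 3.1** *If $Z_1,\ldots,Z_n$ are independent and nonnegative with means at most one, then for all $t\ge0$,*
$$Prob\Big\{\max_{0\le\lambda\le1}\prod_{i=1}^n(1-\lambda+\lambda Z_i)\ge e^t\Big\}\le e^{-t}.$$

**Proof of Theorem 3.2:** (i) The case $\sigma^2(F)=0$ is trivial. Otherwise, let $Z_i=(X_i-\mu(F))^2/\sigma^2(F)$. Let $\lambda$ maximize the product in Fact 3.1, and call the maximum $M$. Form the empirical likelihood weights (Owen, 1988)
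$$g_i=\frac1{n(1-\lambda+\lambda Z_i)}.$$
They satisfy $(1-\lambda)\sum g_i+\lambda\sum g_iZ_i=1$. By the first-order condition, $\sum g_i(Z_i-1)$ is zero if $0<\lambda<1$, nonpositive if $\lambda=0$, and nonnegative if $\lambda=1$. In all three cases, $\sum g_i\le1$ and $\sum g_iZ_i\le1$.

Let $G$ put mass $g_i$ at each $X_i$ and the remaining mass at $\mu(F)$. Then $\sigma^2(G)\le\sigma^2(F)$ and $KL(\hat F_n,G)\le n^{-1}\log M$. By Proposition 3.2, an error requires $\log M>n\Lambda(\epsilon)$. Now apply Fact 3.1.

(ii) Use Proposition 2.1 with $w\equiv c$. If $\tau>0$, rescale so that $a^2+b^2=1$, which makes $W=w_0=c$. Lemma 3.4 gives $\tau\le(1+4\Delta)/\sqrt8$. Once $m\le1/8$, the ratio in (4) is therefore at least $\sqrt8\,c$. This proves the upper bound.

For the lower bound, let $F$ be Bernoulli with $p=(3-\sqrt3)/6$, so that $p(1-p)=1/6$. Let $\hat p$ be the sample mean. Every $G$ in the band has mass at least $\hat p-\epsilon$ on $[1,\infty)$ and at least $1-\hat p-\epsilon$ on $(-\infty,0]$. When both numbers are positive, it follows that
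$$\hat\sigma^2_{n,Min}\ge\frac{(\hat p-\epsilon)(1-\hat p-\epsilon)}{1-2\epsilon}=\frac16+\frac{\hat p-p}{\sqrt3}-\frac{2\epsilon}3+O_P(1/n).$$
The variable $\sqrt n(\hat p-p)/\sqrt3$ is asymptotically $N(0,1/18)$, and $(2c/3)\sqrt{18}=2\sqrt2\,c$. ■

## 4 Numerical Consequences

The numbers in this section come from the formulas above and from standard normal and KS tables.

The exact KS critical value varies with $n$ and converges to a constant $c$. The errors are monotone in the width of the band, and the limits in (1) are continuous in $c$. So (1) applies to the original interval of Romano and Wolf. Table 1 shows that its high simulated coverage reflects its behavior in large samples at every distribution.

Consider recalibrating to 95%. With $c=1.062$, Corollary 3.1 gives $\gamma(w)<0.05$ for every band of Section 2. The two-sided interval then has level at least 95% over all of $\mathbf F_0$ for all large $n$. No such band with $c\le0.979$ has this property. The KS value is $c=1.358$.

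At the uniform distribution, Proposition 3.1 gives $\sqrt n$ times the length as 1.358 for the original interval. The figure is 1.062 for the recalibrated flat band, and it tends to 0.708 for the recalibrated band $w_\theta$ as $\theta\to0$. The normal approximation, which carries no uniform guarantee, gives 0.292. Recalibration thus reduces the excess length substantially, but it does not make the method efficient.

For the lower bound at level $1-\alpha$, put $L=\log(1/\alpha)$. By Theorem 3.2(i), the half-width
$$\epsilon=\frac{L+\sqrt{L^2+9nL/4}}{3n}\tag{8}$$
guarantees coverage for every $n$ and every $F\in\mathbf F_1$. Table 2 compares it with the KS half-width at the sample sizes used by Romano and Wolf. At 95%, (8) is asymptotic to $0.865/\sqrt n$. By Theorem 3.2(ii), the smallest valid half-width is asymptotic to $0.582/\sqrt n$.

## 5 Conclusions

A band need not contain the true distribution for its range of variances to contain the true variance. For observations in $[0,1]$ and the bands of Section 2, the limiting level of the two-sided interval is determined by the width of the band at the median and at one other quantile. The second quantile is invisible to asymptotics at a fixed distribution, which overstate the level. For the flat band, the lower bound is more conservative still, without any restriction on the support.

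The two endpoints are not treated equally completely. For the lower bound, we have both the exact limit and an explicit guarantee at every sample size. For the upper bound, Theorem 3.1 is uniform in $F$ but gives no rate, so we do not say from which $n$ onward a recalibrated two-sided interval is valid. The exact level at finite $n$ remains open for both endpoints.

## References

Anderson, T. (1967). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI* **43**, 249–251.

Andrews, D.W.K. and Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. *Econometrica* **77**, 721–762.

Bickel, P.J. (1992). Inference and auditing: the Stringer bound. *International Statistical Review* **60**, 197–209.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics* **14**, 451–467.

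Kaido, H., Molinari, F. and Stoye, J. (2019). Confidence intervals for projections of partially identified parameters. *Econometrica* **87**, 1397–1432.

Martinez-Taboada, D. and Ramdas, A. (2025). Sharp empirical Bernstein bounds for the variance of bounded random variables. Preprint.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of COLT*.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Pap, G. and van Zuijlen, M.C.A. (1996). On the asymptotic behaviour of the Stringer bound. *Statistica Neerlandica* **50**, 367–389.

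Romano, J.P. and Wolf, M. (2001). Explicit nonparametric confidence intervals for the variance with guaranteed coverage. Working Paper 01-3, Universidad Carlos III de Madrid.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62**, 626–633.

Vlassis, N. and Thomas, P.S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

**Table 1:** Limiting worst-case error probabilities for the KS band. The two-sided entries are the bounds on $\gamma$ from Corollary 3.1.

| Nominal error | $c$ | Two-sided, over $\mathbf F_0$ | Lower bound, over $\mathbf F_1$ |
|---|---|---|---|
| 0.10 | 1.224 | 0.014 to 0.022 | 0.00027 |
| 0.05 | 1.358 | 0.0066 to 0.0099 | 0.00006 |

**Table 2:** The nominal 95% lower bound in finite samples.

| $n$ | KS half-width | Its error is at most | Half-width (8) |
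|---|---|---|---|
| 10 | 0.409 | 0.041 | 0.392 |
| 30 | 0.242 | 0.015 | 0.195 |
| 60 | 0.172 | 0.008 | 0.130 |
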